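# Random Dimension Asymptotics Without Remainder: Exact Student and Laplace Laws After a Vanishing Modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lengths, distances and angles of Gaussian vectors of random dimension admit Student and Laplace approximations. We show that the remainder in such approximations can be removed, also for unknown non-Gaussian distributions. Suppose that a bounded parameter, in any model with i.i.d. coordinates, has a uniformly asymptotically normal estimator whose limit covariance is bounded, nondegenerate and estimable, all uniformly. We enlarge the dimension on an event of vanishing probability, independently of the data, and make an asymptotically negligible randomized change of the studentized statistic. The new statistic has exactly the limit law under every distribution of the model. This is possible in all such models if and only if the limit law of the normalized dimension charges every neighbourhood of zero. For unbounded parameters we find necessary and sufficient conditions in the Student and Laplace cases. For geometric statistics with negative binomial dimension and a bounded moment of order $\kappa>4$, the best tail exponent of the enlarged dimension is $1-2/\kappa$. We also determine all exact error laws for the mean of a distribution with variance at most one.

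**Keywords:** HDLSS data · Random dimension · Transfer theorem · Student's t-distribution · Laplace distribution · Bernoulli factory

## 1 Geometric Statistics and Their Limit Laws

Let $\mathbf X_1,\dots,\mathbf X_k$ be vectors in $\mathbb R^m$, with $k$ fixed and $m$ large. Hall, Marron and Neeman [11] showed that a standard Gaussian sample then looks like a regular simplex. Their argument rests on the **lengths** of the vectors, their **distances** and their **angles**.

Christoph and Ulyanov [7, 8] replaced $m$ by a random dimension $N_n$ independent of the sample. They treated two distributions.

i) The negative binomial dimension $N_n(r)$, $r>0$, is given by
$$\mathbb P(N_n(r)=j)=\frac{\Gamma(j+r-1)}{\Gamma(j)\Gamma(r)}\,n^{-r}(1-1/n)^{j-1},\qquad j\ge1 .$$
With $g_n=r(n-1)+1$, the ratio $N_n(r)/g_n$ converges in law to the gamma distribution $G_{r,r}$ with shape and rate $r$.

ii) The discrete Pareto-like dimension $N_n(s)$, $s>0$, is given by $\mathbb P(N_n(s)\le j)=(j/(s+j))^n$. With $g_n=n$, the limit of $N_n(s)/g_n$ has distribution function $H_s(y)=e^{-s/y}$.

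After scaling by $\sqrt{g_n}$, an asymptotically normal statistic has a Student limit in case i) and a Laplace limit in case ii), see Bening and Korolev [3, 4]. Statements of this kind are called transfer theorems. Their accuracy was studied by Bening, Galieva and Korolev [2] and by Christoph, Monakhov and Ulyanov [6]. For Gaussian lengths and distances, the expansions in [8] have remainders of order $n^{-\min\{r,3/2\}}$, up to a logarithm, and $n^{-3/2}$, respectively.

One purpose of such expansions is to correct a statistic so that its law is known more accurately. We ask whether the correction can be complete. For a single known distribution a quantile transformation suffices. The problem is to find one rule for all distributions of a model, which may be infinite-dimensional.

Theorem 1 answers this question for uniformly asymptotically normal estimators of bounded parameters, as specified in Assumption A. The limit law can always be made exact by a vanishing modification if and only if the limit of $N_n/g_n$ charges every neighbourhood of zero. This includes i) and ii), and excludes a non-random dimension. No smoothness of the parameter, Cramér condition or rate of convergence is assumed. Theorem 2 treats unbounded parameters in cases i) and ii). Theorem 3 determines the price for geometric statistics under a moment bound: the modified dimension must have a heavy tail. Theorem 4 describes the possible exact laws when the dimension is unrestricted. These are existence results for randomized rules. We claim neither computational efficiency nor a rate at which the modification vanishes.

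Stein [20] used a random sample size to obtain an exact Student law for normal observations. Bahadur and Savage [1] showed that inference on a mean is impossible without restrictions on the model. For bounded means, intervals that are valid and asymptotically efficient are given by Romano and Wolf [19] and by Ming et al. [16]. There the coverage statement is an inequality.

The closest methods come from exact simulation. Keane and O'Brien [13] characterized the functions of an unknown success probability that can be simulated with a random number of coin tosses. Monotone approximation schemes for this problem were developed by Nacu and Peres [17] and by Łatuszyński et al. [14]. We combine that idea with the randomized telescoping sums of Rhee and Glynn [18] and the half-sample differences of Blanchet and Glynn [5]. Such sums are signed, and nonnegativity is a real obstacle, see Jacob and Thiery [12]. Exact conversion between statistical experiments is studied by Farooq et al. [10] for finite parameter sets, and by Li and Liu [15] under sequential sampling.

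Section 2 contains the assumptions for non-random dimension. Section 3 gives two propositions on exact simulation. The main results are stated in Sects. 4 and 5 and proved in Sect. 6.

## 2 Normal Approximation for Statistics of m-Dimensional Vectors

Let $\xi_1,\xi_2,\dots$ be i.i.d. with a law $P$ from a set $\mathcal P$ of distributions on a measurable space. In the geometric setting, $\xi_j=(X_{1,j},\dots,X_{k,j})^T$ collects the $j$-th coordinates of the sample. In general, "dimension" may be read as "sample size". Estimators may be randomized. For this purpose an independent uniform variable can be attached to each $\xi_j$.

A parameter is *uniformly estimable* if some estimators based on $\xi_1,\dots,\xi_m$ converge to it in probability, uniformly in $P\in\mathcal P$. Let $\theta=\theta(P)\in\mathbb R^d$, and let $Z$ be standard normal in $\mathbb R^d$. The letters $c,C$ denote positive constants that do not depend on $P$.

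**Assumption A:** *There are estimators $T_m=T_m(\xi_1,\dots,\xi_m)$, a compact set $V$ of positive definite matrices and a uniformly estimable parameter $\Sigma(P)\in V$ such that*
$$\sup_{P\in\mathcal P}\ \sup_{x\in\mathbb R^d}\big|\mathbb P_P\big(\sqrt m\,\Sigma(P)^{-1/2}(T_m-\theta)\le x\big)-\mathbb P(Z\le x)\big|\to0 .$$

We write $S_m$ for a uniformly consistent estimator of $\Sigma(P)$ with values in $V$. Three conditions describe the global behaviour of $\theta$. In the last two, $T^\circ$ is some estimator based on a fixed number $m_0$ of coordinates, and $\delta$ is some positive number.

- **C0:** $\theta$ is bounded on $\mathcal P$.
- **C1:** $\sup_P\mathbb E_P|T^\circ-\theta|^\delta<\infty$.
- **C2:** $\sup_P\mathbb E_P\exp(\delta|T^\circ-\theta|)<\infty$.

For the geometric statistics fix $\kappa>4$ and $M,c_0>0$. Put $\Gamma(P)=\mathbb E_P\,\xi_1\xi_1^T$, and let $\zeta$ list the entries of $\xi_1\xi_1^T$ on and above the diagonal. Let $\mathcal P_\kappa$ consist of all laws on $\mathbb R^k$ with
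$$\mathbb E_P|\xi_1|^\kappa\le M,\qquad \Gamma(P)\ge c_0 I,\qquad \operatorname{Cov}_P(\zeta)\ge c_0I. \tag{1}$$
The standard normal law satisfies these inequalities strictly if $c_0<1$ and $M$ is large. Discrete laws and dependence between the $k$ vectors are allowed.

Let $G$ be a smooth map from positive definite matrices to $\mathbb R^d$ whose derivative has rank $d$. Define
$$\theta=G(\Gamma(P)),\qquad T_m=G\big((\langle\mathbf X_i,\mathbf X_j\rangle/m)_{i,j\le k}\big), \tag{2}$$
with $T_m=0$ if the matrix is singular. The normalized lengths, the normalized distances and the angles correspond to
$$\sqrt{\Gamma_{ii}},\qquad \sqrt{\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}},\qquad \arccos\big(\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}\big).$$
The rank condition holds for all lengths together with all angles, for all lengths together with all distances, and for any part of either list.

**Proposition 1.** *The statistic (2) satisfies Assumption A and C0 on $\mathcal P_\kappa$.*

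*Proof.* By (1), $\Gamma(P)$ and $\operatorname{Cov}_P(\zeta)$ stay in compact sets of positive definite matrices. Hence $\theta$ is bounded, and $\Sigma=DG\operatorname{Cov}_P(\zeta)DG^T$ stays in such a set too. The moments of $\zeta$ of order $\kappa/2>2$ are bounded. Lyapunov's theorem and the delta method therefore apply along every sequence of laws in $\mathcal P_\kappa$. Finally, $\zeta\zeta^T$ is uniformly integrable, so the plug-in estimator of $\Sigma$ is uniformly consistent. $\square$

Assumption A says nothing about large deviations. The next lemma supplies them. The combination of medians in part (b) follows Devroye, Lerasle, Lugosi and Oliveira [9].

**Lemma 1.** *Put $\Psi(x)=e^{cx^2}$ under C0, $\Psi(x)=(1+x)^K$ under C1, and $\Psi(x)=e^{Kx}$ under C2. Here $c>0$ is sufficiently small and $K>0$ is arbitrary.*

(a) *If $\theta$ is uniformly estimable and C1 or C2 holds, there are uniformly consistent estimators $\hat\theta_m$ with $\limsup_m\sup_P\mathbb E_P\Psi(|\hat\theta_m-\theta|)<\infty$.*

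(b) *If Assumption A and one of C0, C1, C2 hold, there are estimators $\tilde T_m$ with*
$$\sup_P\mathbb P_P(\tilde T_m\ne T_m)\to0,\qquad \limsup_m\sup_P\mathbb E_P\Psi(\sqrt m\,|\tilde T_m-\theta|)<\infty .$$
*Under C0 they are bounded by a constant.*

*Proof.* Under C1 or C2, let $M_m$ be the coordinatewise median of $B=\lfloor m/m_0\rfloor$ independent copies of $T^\circ$. If $|M_m-\theta|>t$, at least half of the copies have error greater than $t/\sqrt d$. This has probability at most $(4\,\mathbb P_P(|T^\circ-\theta|>t/\sqrt d))^{B/2}$. Thus, for some $t_0\ge2$ and $c_1>0$, and all $t\ge t_0$, $m\ge m_0$,
$$\mathbb P_P(|M_m-\theta|>t)\le t^{-c_1m}\ \text{ under C1},\qquad \mathbb P_P(|M_m-\theta|>t)\le e^{-c_1mt}\ \text{ under C2}. \tag{3}$$
Under C0 take $M_m=0$ and $t_0=2+\sup|\theta|$, so that this probability is zero.

Write $[T]$ for the projection of $T$ onto the closed ball with centre $M_m$ and radius $t_0$. We always have $|[T]-\theta|\le t_0+|M_m-\theta|$. If the ball contains $\theta$, then also $|[T]-\theta|\le|T-\theta|$. Projecting a uniformly consistent estimator proves (a).

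For (b), choose $l_0$ and $C_1$ such that $\mathbb P_P(\sqrt l\,|T_l-\theta|>C_1)\le1/16$ for all $l\ge l_0$ and all $P$. Treat each component of $\theta$ separately. For $1\le b\le m/l_0$, compute the estimator on $b$ disjoint blocks of length $\lfloor m/b\rfloor$. Let $I_b$ be the closed interval of half-length $C_1\sqrt{2b/m}$ around the median of these values. It misses the true value with probability at most $2^{-b}$.

Take the least $b$ for which $\bigcap_{b'\ge b}I_{b'}$ is nonempty, and use the midpoint of that intersection. For every $b$, the error is at most the length of $I_b$, outside an event of probability $2^{1-b}$. The resulting vector $R_m$ therefore satisfies
$$\mathbb P_P(\sqrt m\,|R_m-\theta|>x)\le Ce^{-c_2\min\{x^2,m\}}.$$
Put $U'_m=\sqrt m([R_m]-\theta)$. For $x\le2t_0\sqrt m$ we obtain $\mathbb P_P(|U'_m|>x)\le Ce^{-c_3x^2}$. For larger $x$ this probability is bounded by (3) with $t=x/(2\sqrt m)$, and it vanishes under C0. Integration shows that $\sup_P\mathbb E_P\Psi(2|U'_m|)$ is bounded for large $m$.

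Let $U_m=\sqrt m(T_m-\theta)$. By Assumption A, for each fixed $L$,
$$\limsup_m\sup_P\mathbb E_P\big[\Psi(|U_m|);\,|U_m|\le2L\big]\le\sup_{\Sigma\in V}\mathbb E\Psi(|\Sigma^{1/2}Z|)<\infty .$$
The left side remains finite if $L=L_m\le\sqrt m$ tends to infinity slowly enough. Set $\tilde T_m=T_m$ if $\sqrt m\,|T_m-[R_m]|\le L_m$, and $\tilde T_m=[R_m]$ otherwise. The first alternative has probability tending to one uniformly. Under it, $|U_m|>2L_m$ implies $|U_m|\le2|U'_m|$. This proves (b). $\square$

## 3 Auxiliary Propositions

An *estimator of random dimension* is a pair $(N,T)$ of the following kind. The finite number $N$ is drawn independently of the data, from a law not depending on $P$. The value $T$ is computed from $\xi_1,\dots,\xi_N$ and auxiliary randomness. If $N$ is allowed to be any almost surely finite randomized stopping time, we speak of a *sequential estimator*.

Let $\mathcal Y=\mathbb R^d\times\{1,\dots,J\}$, with the product of Lebesgue and counting measure. A family $(q_P)$ of probability densities on $\mathcal Y$ is *reproducible* if some estimator of random dimension has density $q_P$ under every $P$. A countable mixture of reproducible families, with weights not depending on $P$, is reproducible.

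Put $\|u\|_P=\operatorname{ess\,sup}|u|/q_P$, where $0/0=0$. If $u_j$ is computed from $\xi_1,\dots,\xi_{m_j}$, then $u_j'$ denotes the same statistic computed from the next $m_j$ coordinates.

**Proposition 2.** *Let $p>1$, $0<\alpha<1-1/p$ and $m_{j+1}\ge2m_j$. Let $\hat q_j$ be random probability densities computed from $\xi_1,\dots,\xi_{m_j}$. Suppose that $\|\hat q_j-q_P\|_P\to0$ in probability, uniformly in $P$, and that*
$$\sup_P\Big(\mathbb E_P\big\|\hat q_{j+1}-\tfrac12(\hat q_j+\hat q_j')\big\|_P^p\Big)^{1/p}\le C_0\,2^{-\alpha j}. \tag{4}$$
*Then $(q_P)$ is reproducible with $\mathbb P(N>m_j)=O(2^{-\alpha j})$.*

*Proof.* Put $\gamma=2^{-\alpha}$. Choose $\eta\in(0,1)$ so small that
$$\beta:=2^{-1+1/p}(1+2^{p-1}\eta)^{1/p}<\gamma .$$
Let $A=C_0/(\gamma-\beta)$ and
$$\Delta_j=2A(2/\eta)^{1/p}\gamma^j,\qquad w_j=\prod_{l\ge j}(1+\Delta_l)^{-1}.$$
Then $w_{j+1}=(1+\Delta_j)w_j$ and $1-w_j=O(\gamma^j)$. Fix $j_0$ such that $\mathbb P_P(\|\hat q_j-q_P\|_P>1/2)\le\eta/2$ for all $j\ge j_0$ and all $P$.

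We define probability densities $v_j$ recursively. Let $v_{j_0}=\hat q_{j_0}$, write $\bar v_j=(v_j+v_j')/2$, and set
$$v_{j+1}=\begin{cases}\hat q_{j+1}&\text{if }\bar v_j\le(1+\Delta_j)\hat q_{j+1}\text{ almost everywhere},\\ \bar v_j&\text{otherwise.}\end{cases} \tag{5}$$
This rule does not involve $P$. In both cases $w_{j+1}v_{j+1}-w_j\bar v_j$ is nonnegative and has integral $w_{j+1}-w_j$.

With probability $w_{j_0}$, take $N=m_{j_0}$ and draw from $v_{j_0}$. For $j\ge j_0$, with probability $w_{j+1}-w_j$, take $N=m_{j+1}$ and draw from
$$(w_{j+1}v_{j+1}-w_j\bar v_j)/(w_{j+1}-w_j).$$
Since $\mathbb E_P\bar v_j=\mathbb E_Pv_j$, the density of the output is the increasing limit of $w_j\mathbb E_Pv_j$.

To identify the limit, put $D_j=\|v_j-\hat q_j\|_P$. We claim that
$$\mathbb P_P(D_j>0)\le\eta,\qquad (\mathbb E_PD_j^p)^{1/p}\le A\gamma^j. \tag{6}$$
This is clear for $j=j_0$. Suppose that it holds for $j$. Distinguishing whether both independent variables $D_j,D_j'$ are nonzero, we get
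$$\mathbb E_P(D_j+D_j')^p\le2(1+2^{p-1}\eta)\,\mathbb E_PD_j^p .$$
By (4), the variable $E_j=\|\bar v_j-\hat q_{j+1}\|_P$ therefore has $L^p$-norm at most $\beta A\gamma^j+C_0\gamma^j=A\gamma^{j+1}$. Since $D_{j+1}\le E_j$, the second bound in (6) follows for $j+1$.

If $\hat q_{j+1}\ge q_P/2$ and $E_j\le\Delta_j/2$, the first alternative in (5) occurs, and $D_{j+1}=0$. Each of these two conditions fails with probability at most $\eta/2$, the second by Markov's inequality. This proves (6).

Finally, $\int|v_j-q_P|\le\min\{2,\,D_j+\|\hat q_j-q_P\|_P\}$, which tends to zero in mean. So the limit is $q_P$. $\square$

The next proposition removes the quantitative hypothesis. Its repeated subtraction is modelled on [13].

**Proposition 3.** *Let $\Lambda$ be a compact metric space. Let $\lambda(P)\in\Lambda$ and $\theta(P)\in\mathbb R^d$ be uniformly estimable. Let $q:\Lambda\times\mathcal Y\to(0,\infty]$ be lower semicontinuous, with each $q(\lambda,\cdot)$ a probability density. Assume one of the following:*

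- *C0;*
- *C1 and $q(\lambda,x,i)\ge c(1+|x|)^{-K}$ for some $c,K>0$;*
- *C2 and $q(\lambda,x,i)\ge ce^{-K|x|}$ for some $c,K>0$.*

*Then the family $q(\lambda(P),x-\theta(P),i)$ is reproducible.*

*Proof.* Under C0 we include $\theta$ in $\lambda$, and so may assume that $\theta\equiv0$.

The function $q$ is an increasing limit of nonnegative continuous functions with compact support. By Dini's theorem, one of them, say $u$, satisfies $\int u(\lambda,\cdot)\ge1/2$ for all $\lambda$.

Under C0, let $\omega$ be the indicator of a closed ball in $\mathbb R^d$ outside which $u$ vanishes. Otherwise take $K>d$, write $\langle x\rangle=\sqrt{1+|x|^2}$, and let $\omega=\langle x\rangle^{-K}$ or $\omega=e^{-K\langle x\rangle}$, respectively. In every case $q\ge c\omega$ for some $c>0$. Under C0 this holds because a positive lower semicontinuous function has a positive minimum on a compact set. Put
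$$q_1(\lambda,\cdot)=\frac{u(\lambda,\cdot)+c\omega}{\int(u(\lambda,\cdot)+c\omega)}\le4q(\lambda,\cdot).$$

We show that the family given by $q_1$ is reproducible. On the support of $\omega$, the ratio $q_1/\omega$ is uniformly continuous and lies between two positive constants. Under C1 or C2 we also have $\omega(x+z)\le\Psi(|z|)\,\omega(x)$, with $\Psi$ from Lemma 1.

Substitute uniformly consistent estimators for $\lambda$ and $\theta$. For $\theta$ use Lemma 1(a) with $4K$ in place of $K$, or $\hat\theta_m=0$ under C0. The error of the resulting density, in the norm $\|\cdot\|_P$ of this family, tends to zero uniformly in probability. It also has a bounded fourth moment for large $m$. Its $L^2$-norm is thus at most $2^{-j}$, uniformly in $P$, along a sufficiently fast sequence $m_j$. Proposition 2 applies with $p=2$ and $\alpha=1/4$.

The function $(8q-q_1)/7\ge4q/7$ again satisfies all hypotheses on $q$. Iterating, we get $q=\sum_{l\ge1}\frac18(\frac78)^{l-1}q_l$ in $L^1$ for each $\lambda$. This is a mixture of reproducible families. $\square$

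## 4 The Random Dimension Has an Arbitrary Limit Law

**Assumption B:** *The dimensions $N_n$ are independent of the data, and their laws do not depend on $P$. For some $g_n\to\infty$, the ratio $N_n/g_n$ converges in law to a random variable $Y\in(0,\infty)$ with distribution function $H$.*

Let $L_H$ be the law of $Z/\sqrt Y$, with $Z$ and $Y$ independent. Under Assumptions A and B, conditioning on $N_n$ gives the transfer theorem
$$\sqrt{g_n}\,S_{N_n}^{-1/2}(T_{N_n}-\theta)\Rightarrow L_H. \tag{7}$$

**Definition.** The limit (7) *can be made exact* if there are estimators $(T_n^*,S_n^*)\in\mathbb R^d\times V$ of random dimension $N_n^*\ge N_n$ with the following properties.

(E1) For every $n$ and every $P\in\mathcal P$, the vector $\sqrt{g_n}\,(S_n^*)^{-1/2}(T_n^*-\theta(P))$ has law $L_H$ and is independent of $S_n^*$.

(E2) $\mathbb P(N_n^*\ne N_n)\to0$. Moreover, $\sqrt{g_n}(T_n^*-T_{N_n})\to0$ and $S_n^*-\Sigma(P)\to0$ in probability, uniformly in $P$.

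If the covariance is known, then $V$ is one point and (E1) prescribes the law of the error $T_n^*-\theta$ itself.

**Theorem 1.** *Let Assumption B hold. The limit (7) can be made exact for every model and statistic satisfying Assumption A and C0 if and only if*
$$H(y)>0\quad\text{for all }y>0. \tag{8}$$
*If (8) fails, a counterexample is the logarithm of the length of a Gaussian vector whose variance ranges over a suitable compact interval.*

Condition (8) makes the tails of $L_H$ heavier than every Gaussian tail. This leaves room for the large deviations of the estimator.

## 5 The Random Dimension Is Negative Binomial or Discrete Pareto-Like

For $H=G_{r,r}$, the law $L_H$ is the $d$-variate **Student distribution** with $2r$ degrees of freedom. For $H=H_s$, it is the **Laplace distribution** with characteristic function $(1+|t|^2/(2s))^{-1}$. In these cases boundedness of $\theta$ can be replaced by a necessary and sufficient condition.

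**Theorem 2.** *Let Assumptions A and B hold.*

(i) **Student law.** *If $H=G_{r,r}$, in particular if $N_n=N_n(r)$, then (7) can be made exact if and only if C1 holds.*

(ii) **Laplace law.** *If $H=H_s$, in particular if $N_n=N_n(s)$, then (7) can be made exact if and only if C2 holds.*

**Corollary 1.** *For the geometric statistics (2) on $\mathcal P_\kappa$, $\kappa>4$, both the Student and the Laplace limit can be made exact. In the first case*
$$g_n\,(T_n^*-\theta)^T(S_n^*)^{-1}(T_n^*-\theta)/d$$
*has Fisher's distribution with $d$ and $2r$ degrees of freedom, for every $n$ and every $P\in\mathcal P_\kappa$.*

This follows from Proposition 1 and Theorem 1. Theorem 2 also has a consequence for nearly constant dimension.

**Corollary 2.** *Let Assumption A and C1 hold. There are $\nu_n\to\infty$ and estimators $(T_n^*,S_n^*)$ of random dimension $N_n^*$ such that $N_n^*/n\to1$ and $S_n^*-\Sigma(P)\to0$ in probability, uniformly in $P$, and $\sqrt n\,(S_n^*)^{-1/2}(T_n^*-\theta)$ has exactly the Student law with $\nu_n$ degrees of freedom under every $P$.*

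Indeed, apply Theorem 2(i) to $N_n=\lceil nY\rceil$ with $Y\sim G_{r,r}$, and let $r$ grow slowly with $n$. For $d=1$ this gives intervals with exactly nominal coverage and the asymptotic length of the Wald interval.

The dimension is enlarged only rarely, but the enlargement cannot be light-tailed.

**Theorem 3.** *Consider the statistic (2) on $\mathcal P_\kappa$, $\kappa>4$, and put $\alpha=1-2/\kappa$.*

(i) *For $N_n=N_n(r)$, properties (E1) and (E2) can be achieved with*
$$\mathbb P(N_n^*>m)\le C_n\,m^{-\alpha}\qquad\text{for all }m,n\ge1 .$$

(ii) *Let $P_0$ satisfy (1) strictly. If a sequential estimator with stopping time $N$ satisfies (E1) for some $n$ and some $H$, then*
$$\mathbb E_{P_0}\min\{N,m\}\ge c\,m^{1-\alpha}\qquad\text{for all large }m.$$
*In particular, $\limsup_m m^\alpha\,\mathbb P_{P_0}(N>m)>0$ and $\mathbb E_{P_0}N=\infty$.*

*Remark 1.* For both $N_n(r)$ and $N_n(s)$ we have $\mathbb E\min\{N,m\}=O(\log m)$. When such a $P_0$ exists, exactness therefore cannot be obtained by changing the statistic alone.

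Finally we drop all restrictions on the size of $N$. Call $L$ the *exact error law* of an estimator $T$ if $T-\theta(P)$ has law $L$ under every $P\in\mathcal P$.

**Theorem 4.**

(i) *Under C0, the following are equivalent:*

- *$\theta$ is uniformly estimable;*
- *some estimator of random dimension has an exact error law;*
- *every law with a positive lower semicontinuous density is the exact error law of some estimator of random dimension.*

(ii) *Let $\theta$ be the mean in the class of all laws on $\mathbb R$ with variance at most one. A law $L$ is the exact error law of a sequential estimator if and only if it has a lower semicontinuous density $q$ with*
$$q(x)\ge c(1+|x|)^{-K}\qquad\text{for some }c,K>0 .$$
*In that case $N$ can be taken independent of the data.*

Thus in (ii) every Student law, with any scale, can be attained, while no normal or Laplace law can.

## 6 Proofs of Main Results

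*Proof of sufficiency in Theorems 1 and 2.* Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and put
$$q_\Sigma(x)=\int_0^\infty\varphi_{\Sigma/y}(x)\,dH(y),\qquad q_*(x)=\inf_{\Sigma\in V}q_\Sigma(x).$$
Each $q_\Sigma$ is lower semicontinuous by Fatou's lemma, and $q_\Sigma(x)\le C|x|^{-d}$. The function $q_*$ is bounded away from zero on compact sets.

In all three cases (8) holds. Restricting the integral to small $y$ gives
$$q_*(x)\,e^{c|x|^2}\to\infty\quad\text{as }|x|\to\infty,\qquad\text{for every }c>0. \tag{9}$$
Restricting it to $1/2\le y(1+|x|)\le1$ gives $q_*(x)\ge ce^{-C|x|}$ for $H=H_s$. For $H=G_{r,r}$, the explicit Student density gives $q_*(x)\ge c(1+|x|)^{-2r-d}$.

Fix $\varepsilon\in(0,1/2)$. We first show that the law of a slightly smoothed statistic, multiplied by $(1-\varepsilon)^2$, lies below the desired law. We then reproduce the missing mass by Proposition 3.

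**Step 1: choice of constants.** Choose $a\in(0,1)$ such that $a$ and $1/a$ are continuity points of $H$ and $H_a:=\mathbb P(a\le Y\le1/a)>1-\varepsilon$. Put
$$u_\Sigma=H_a^{-1}\int_a^{1/a}\varphi_{\Sigma/y}\,dH(y)\le q_\Sigma/H_a .$$
Let $b_h$ be a smooth probability density supported in $\{|x|\le h\}$. For sufficiently small $h\le\varepsilon$,
$$(1-\varepsilon)\,(u_\Sigma*b_h)\le q_{\Sigma'}\qquad\text{whenever }\Sigma,\Sigma'\in V,\ |\Sigma-\Sigma'|\le h. \tag{10}$$
To see this, note that $u_\Sigma*b_h\le Ce^{-c|x|^2}$, with constants independent of $h\le1$. By (9), inequality (10) holds outside a fixed ball. On that ball, $(u_\Sigma*b_h)/u_{\Sigma'}\to1$ uniformly as $h\to0$, and $(1-\varepsilon)/H_a<1$.

Fix such an $h$. Choose distinct $\Sigma_1,\dots,\Sigma_J\in V$ and a continuous partition of unity $\chi_1,\dots,\chi_J$ on $V$ such that $\chi_i(\Sigma)=0$ for $|\Sigma-\Sigma_i|>h$. Write $q_i=q_{\Sigma_i}$.

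Take $\tilde T_m$ from Lemma 1(b). Under C1 or C2, choose $K$ so large that
$$q_*(x)\,\Psi\big(\sqrt a\,(|x|-1)\big)\to\infty\quad\text{as }|x|\to\infty. \tag{11}$$
Under C0 this follows from (9).

**Step 2: domination.** Write $g=g_n$, $\vartheta=\sqrt g\,\theta$ and $B_n=\{ag\le N_n\le g/a\}$. For large $n$ define a random probability density on $\mathcal Y$ by
$$F(x,i)=\sum_m\mathbb P(N_n=m\mid B_n)\,\chi_i(S_m)\,b_h(x-\sqrt g\,\tilde T_m).$$
It uses $\ell=\lfloor g/a\rfloor$ coordinates. Put $f_P(x,i)=\mathbb E_PF(x+\vartheta,i)$. We claim that, as $n\to\infty$,
$$\sup_{P,x,i}\frac{\big|f_P(x,i)-\chi_i(\Sigma(P))\,(u_{\Sigma(P)}*b_h)(x)\big|}{q_*(x)}\to0. \tag{12}$$

Consider any sequence $P_n$ with $\Sigma(P_n)\to\Sigma$. Conditionally on $B_n$, the vector $\sqrt g(\tilde T_{N_n}-\theta)$ converges in law to the distribution with density $u_\Sigma$, and $S_{N_n}\to\Sigma$ in probability. The functions $b_h$ and $\chi_i$ are bounded and uniformly continuous. By compactness of $V$, the convergence in (12) holds when $x$ is restricted to any ball.

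For $|x|\ge1$ and large $n$, Lemma 1(b) and Markov's inequality give
$$f_P(x,i)\le C/\Psi\big(\sqrt a\,(|x|-1)\big),$$
with $C$ independent of $n$. By (9) and (11), the ratio in (12) is uniformly small outside a large ball. This proves (12).

For a probability density $f$ on $\mathcal Y$ put
$$\pi_i(f)=\frac\varepsilon J+(1-\varepsilon)\int f(x,i)\,dx .$$
These numbers sum to one. Integrating (12) gives $\int f_P(x,i)\,dx=\chi_i(\Sigma(P))+o(1)$, uniformly in $P$. By (10) and (12),
$$(1-\varepsilon)^2f_P(x,i)\le\big((1-\varepsilon)\chi_i(\Sigma(P))+o(1)\big)q_i(x).$$
The term $\varepsilon/J$ absorbs both errors. Hence for $n\ge n(\varepsilon)$, every $f=f_P$ satisfies
$$(1-\varepsilon)^2f(x,i)\le\pi_i(f)\,q_i(x)\qquad\text{for all }x,i. \tag{13}$$
We take $n(\varepsilon)$ so large that also $\mathbb P(B_n)\ge1-\varepsilon$.

**Step 3: the missing mass.** Fix $n\ge n(\varepsilon)$. Let $\Lambda$ be the set of probability densities on $\mathcal Y$ that satisfy (13) and have a Lipschitz constant in $x$ no larger than that of $b_h$. It contains every $f_P$. By the Arzelà–Ascoli theorem and dominated convergence, $\Lambda$ is compact in the supremum norm, and each $\pi_i$ is continuous on it.

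Let $\hat F_j$ be the average of $2^j$ copies of $F$, computed from consecutive blocks of length $\ell$. The Fourier transform of $F(\cdot,i)$ equals the integrable Fourier transform of $b_h$ times a random factor of modulus at most one. Fourier inversion, Minkowski's inequality and Hoeffding's inequality yield, for each $p\ge1$,
$$\sup_P\big(\mathbb E_P\sup_{x,i}|\hat F_j-\mathbb E_PF|^p\big)^{1/p}\le C_p\,2^{-j/2}. \tag{14}$$
Shift $\hat F_j$ by a uniformly consistent estimator of $\vartheta$. Then take the nearest point in a finite net of $\Lambda$ whose mesh tends to zero. By the Lipschitz bound, this shows that $f_P\in\Lambda$ is uniformly estimable.

Put $w=(1-\varepsilon)^3$ and
$$\rho(f,x,i)=\frac{\pi_i(f)\,q_i(x)-w\,f(x,i)}{1-w},\qquad f\in\Lambda. \tag{15}$$
This function is jointly lower semicontinuous and has integral one. By (13), it is at least $(\varepsilon^2/J)\,q_*(x)$. Proposition 3 shows that the family
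$$\rho_P(x,i)=\rho(f_P,x-\vartheta,i)$$
is reproducible. Let $N^\circ$ be the dimension it uses, drawn independently of $N_n$.

**Step 4: the estimator.** By independent thinning choose an event $B_n'\subset B_n$ of probability exactly $w$. We define a point $(X,I)\in\mathcal Y$ as follows.

On $B_n'$, put $N_n^*=N_n$ and draw $(X,I)$ from the density $\chi_i(S_{N_n})\,b_h(x-\sqrt g\,\tilde T_{N_n})$. Otherwise put $N_n^*=\max\{N_n,N^\circ\}$ and use the estimator of Step 3. Set
$$T_n^*=X/\sqrt g,\qquad S_n^*=\Sigma_I .$$

The choice between the two branches is independent of the data. By (15), the density of $(X-\vartheta,I)$ is
$$wf_P(x,i)+(1-w)\rho(f_P,x,i)=\pi_i(f_P)\,q_i(x).$$
Given $I=i$, the vector $\Sigma_i^{-1/2}(X-\vartheta)$ therefore has law $L_H$. This is (E1).

The event $B_n'$ has probability at least $1-3\varepsilon$. On it,
$$N_n^*=N_n,\qquad \sqrt g\,|T_n^*-\tilde T_{N_n}|\le\varepsilon,\qquad |S_n^*-S_{N_n}|\le\varepsilon .$$
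Letting $\varepsilon=\varepsilon_n$ tend to zero slowly enough gives (E2). For the finitely many remaining $n$, take $J=1$ and $w=0$, and apply Proposition 3 directly to $q_1$. $\square$

*Proof of necessity in Theorem 1.* Suppose that $H(y_0)=0$ for some $y_0>0$. Choose a continuity point $y_1$ of $H$ with $H(y_1)>3/4$, and a number $\Delta>y_1/y_0$.

Let $\xi_j\sim\mathcal N(0,e^{2\theta})$ with $0\le\theta\le\Delta$, and let $T_m=\log(|\mathbf X_1|/\sqrt m)$. The law of $T_m-\theta$ does not depend on $\theta$, so Assumption A holds with $V=\{1/2\}$.

Suppose that (E1) and (E2) hold. Under $\theta=0$, the event $\{T_n^*\le0,\ N_n^*\le y_1g_n\}$ has probability at least $1/4$ for large $n$. The density of one coordinate under $\theta=\Delta$ is at least $e^{-\Delta}$ times its density under $\theta=0$. Hence
$$\tfrac14e^{-y_1g_n\Delta}\le\mathbb P_\Delta(T_n^*\le0)=\mathbb P\big(Z\le-\Delta\sqrt{2g_nY}\big)\le e^{-y_0g_n\Delta^2}.$$
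This is false for large $n$. $\square$

*Proof of necessity in Theorem 2.* Fix $n$, and choose $m_0$ with $\mathbb P(N_n^*\le m_0)\ge1/2$. Let $T^\circ$ be $T_n^*$ with its auxiliary randomness conditioned on this event. Then $T^\circ$ uses at most $m_0$ coordinates. For every nonnegative increasing function $\psi$, (E1) gives
$$\mathbb E_P\,\psi(|T^\circ-\theta|)\le2\,\mathbb E\,\psi\big(C|Z|/\sqrt Y\big).$$
For small $\delta$, the right side is finite with $\psi(t)=t^\delta$ in the Student case and with $\psi(t)=e^{\delta t}$ in the Laplace case. $\square$

*Proof of Theorem 3.* (i) We keep the construction above, but reproduce $\rho_P$ directly by Proposition 2. The index $n$ is fixed, and constants may depend on it. The norm $\|\cdot\|_P$ now refers to $\rho_P$.

Since $\vartheta$ is bounded, $\rho_P(x,i)\ge c(1+|x|)^{-2r-d}$. The Student densities $q_i$ and their first two derivatives are $O((1+|x|)^{-2r-d})$. Since $\tilde T_m$ is bounded, $F$ is bounded and supported in a fixed ball.

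Let $\tilde G$ be a smooth compactly supported map on symmetric matrices that agrees with $G$ at all $\Gamma(P)$. Put $m_j=2^j\ell$ and
$$\hat\Gamma_j=\frac1{m_j}\sum_{l\le m_j}\xi_l\xi_l^T\,\mathbf 1\{|\xi_l|\le m_j^{1/\kappa}\},\qquad
\hat\rho_j(x,i)=\frac{\pi_i(\hat F_j)\,q_i\big(x-\sqrt g\,\tilde G(\hat\Gamma_j)\big)-w\hat F_j(x,i)}{1-w}.$$
When $w=0$ and $J=1$, take $\ell=1$ and $\pi_1=1$, and omit $\hat F_j$. The function $\hat\rho_j$ has integral one, and $\|\hat\rho_j\|_P\le C$ for every sample.

By (1), the bias of $\hat\Gamma_j$ is $O(m_j^{-\alpha})$, and $\alpha>1/2$. Its summands have bounded variance and are bounded by $m_j^{2/\kappa}\le m_j^{1/2}$. Bernstein's inequality gives $|\hat\Gamma_j-\Gamma|=O(m_j^{-1/2})$ in every $L^p$, uniformly in $P$. The same bound holds for $|\pi(\hat F_j)-\pi(f_P)|$. With (14) we obtain
$$\sup_P\big(\mathbb E_P\|\hat\rho_j-\rho_P\|_P^p\big)^{1/p}\le C_p\,m_j^{-1/2}\qquad\text{for every }p\ge1. \tag{16}$$

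We have $\hat F_{j+1}=(\hat F_j+\hat F_j')/2$, and $\pi$ is affine. Taylor's formula therefore gives
$$\big\|\hat\rho_{j+1}-\tfrac12(\hat\rho_j+\hat\rho_j')\big\|_P\le C\Big(\big|\hat\Gamma_{j+1}-\tfrac12(\hat\Gamma_j+\hat\Gamma_j')\big|+|\hat\Gamma_j-\hat\Gamma_j'|^2+|\pi(\hat F_j)-\pi(\hat F_j')|^2\Big).$$
The last two terms are $O(m_j^{-1})$ in every $L^p$. The first is at most
$$m_{j+1}^{-\alpha}\,\#\{l\le m_{j+1}:|\xi_l|>m_j^{1/\kappa}\}.$$
This count is binomial with mean at most $2M$, so each of its moments is bounded. The whole expression is $O(m_j^{-\alpha})$ in every $L^p$.

Let $\hat q_j=\hat\rho_j$ if this function is nonnegative, and $\hat q_j(x,i)=q_i(x)/J$ otherwise. The second alternative requires $\|\hat\rho_j-\rho_P\|_P\ge1$. By (16), its probability decreases faster than every power of $m_j$. Both densities have bounded norm, so (4) holds for every $p$.

Choose $p>\kappa/2$. Proposition 2 gives $\mathbb P(N^\circ>m)=O(m^{-\alpha})$. The tail of $N_n(r)$ is exponential, and (i) follows.

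(ii) The matrices $ee^T$ span the symmetric matrices. So there is a unit vector $e$ for which the first component of $DG(\Gamma(P_0))[ee^T]$ is nonzero. Let $P_m$ be the mixture of $P_0$, with weight $1-1/m$, and the point mass at $\tau m^{1/\kappa}e$, with weight $1/m$.

For small fixed $\tau>0$ and large $m$ we have $P_m\in\mathcal P_\kappa$. Indeed, the moment in (1) increases by at most $\tau^\kappa$, and both matrices in (1) are at least $1-1/m$ times their values under $P_0$. Moreover,
$$\Gamma(P_m)=\Gamma(P_0)+\tau^2m^{-\alpha}ee^T+O(1/m),$$
so the first components of $\theta(P_m)$ and $\theta(P_0)$ differ by at least $cm^{-\alpha}$.

By (E1) and compactness of $V$, the first component of the error has a symmetric density that is bounded below near zero, uniformly in $P$. Let $D$ be the event that the first component of the estimator is at most that of $\theta(P_0)$. Then
$$|\mathbb P_{P_m}(D)-\mathbb P_{P_0}(D)|\ge cm^{-\alpha}.$$

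Couple the two sequences by replacing each coordinate independently with probability $1/m$. The two runs agree unless a replacement occurs before the run under $P_0$ has stopped. Hence the last difference is at most
$$\mathbb E_{P_0}\big[1-(1-1/m)^N\big]\le m^{-1}\,\mathbb E_{P_0}\min\{N,m\}.$$
This proves the lower bound. The remaining assertions follow from $\mathbb E\min\{N,m\}=\sum_{0\le j<m}\mathbb P(N>j)$. $\square$

*Proof of Theorem 4.* (i) The first assertion implies the third by Proposition 3, and the third implies the second.

Suppose that $L$ is an exact error law. For each component, choose a level at which the marginal of $L$ has a unique quantile. Take the sample quantile of $B$ independent runs and subtract that quantile of $L$. The error has a law independent of $P$ and tends to zero as $B\to\infty$. If $B$ grows slowly enough with $m$, the runs use at most $m$ coordinates with probability tending to one. So $\theta$ is uniformly estimable.

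(ii) The sample mean is uniformly consistent and satisfies C1. Sufficiency follows from Proposition 3.

For necessity, first use the Bernoulli laws with success probability $p\in(0,1)$. Classify the runs by the numbers $a$ of ones and $b$ of zeros observed before stopping. This gives finite measures $\nu_{a,b}$, independent of $p$, such that
$$L(D-p)=\sum_{a,b\ge0}p^a(1-p)^b\,\nu_{a,b}(D)\qquad\text{for all Borel sets }D.$$
If $D$ is a Lebesgue null set, the integral of the left side over $p$ is zero. Hence all $\nu_{a,b}$ have densities, and so $L$ has a density $q$.

By Fubini's theorem, for almost every $t$ the function $p\mapsto q(t-p)$ agrees almost everywhere on $(0,1)$ with a sum of nonnegative continuous functions. Thus $q$ has a lower semicontinuous version on each of a family of open intervals covering $\mathbb R$. A locally finite partition of unity gives such a version on $\mathbb R$.

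Next, let all observations be zero, and choose $m$ with $\mathbb P(N\le m)>0$. The measure $\nu(D)=\mathbb P(T\in D,\ N\le m)$ is nonzero and at most $L$, so it has a density $v$.

For $\mu\ne0$, consider the law with mass $1/(1+\mu^2)$ at zero and the remaining mass at $\mu+1/\mu$. It has mean $\mu$ and variance one. Its first $m$ observations are all zero with probability $(1+\mu^2)^{-m}$. Therefore
$$q(t-\mu)\ge(1+\mu^2)^{-m}\,v(t)\qquad\text{for almost all }(t,\mu).$$
Fix $t$ with $v(t)>0$ for which this holds for almost all $\mu$. Then $q(x)\ge c(1+|x|)^{-2m}$ almost everywhere. The maximum of this bound and the lower semicontinuous version of $q$ is the required density. $\square$

## References

1. Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Stat. **27**, 1115–1122 (1956)
2. Bening, V.E., Galieva, N.K., Korolev, V.Y.: Asymptotic expansions for the distribution functions of statistics constructed from samples with random sizes [in Russian]. Inf. Appl. **7**(2), 75–83 (2013)
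3. Bening, V.E., Korolev, V.Y.: On the use of Student's distribution in problems of probability theory and mathematical statistics. Theory Probab. Appl. **49**(3), 377–391 (2005)
4. Bening, V.E., Korolev, V.Y.: Some statistical problems related to the Laplace distribution [in Russian]. Inf. Appl. **2**(2), 19–34 (2008)
5. Blanchet, J.H., Glynn, P.W.: Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In: Proceedings of the 2015 Winter Simulation Conference, pp. 3656–3667 (2015)
6. Christoph, G., Monakhov, M.M., Ulyanov, V.V.: Second-order Chebyshev-Edgeworth and Cornish-Fisher expansions for distributions of statistics constructed with respect to samples of random size. J. Math. Sci. **244**(5), 811–839 (2020)
7. Christoph, G., Ulyanov, V.V.: Second order expansions for high-dimension low-sample-size data statistics in random setting. Mathematics **8**(7), 1151 (2020)
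8. Christoph, G., Ulyanov, V.V.: Random dimension low sample size asymptotics. In: Shiryaev, A.N., et al. (eds.) ICSM-5 2020. PROMS, vol. 371, pp. 215–228. Springer (2021)
9. Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I.: Sub-Gaussian mean estimators. Ann. Stat. **44**, 2695–2725 (2016)
10. Farooq, M.U., Fritz, T., Haapasalo, E., Tomamichel, M.: Matrix majorization in large samples. arXiv:2301.07353 (2023)
11. Hall, P., Marron, J.S., Neeman, A.: Geometric representation of high dimension, low sample size data. J. R. Stat. Soc. Ser. B **67**, 427–444 (2005)
12. Jacob, P.E., Thiery, A.H.: On nonnegative unbiased estimators. Ann. Stat. **43**, 769–784 (2015)
13. Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Trans. Model. Comput. Simul. **4**, 213–219 (1994)
14. Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G.O.: Simulating events of unknown probabilities via reverse time martingales. Random Struct. Algorithms **38**, 441–452 (2011)
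15. Li, Z., Liu, T.: Ranking experiments under sequential sampling. arXiv:2608.19897 (2026)
16. Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I.: A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661 (2026)
17. Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. **15**, 93–115 (2005)
18. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Oper. Res. **63**, 1026–1043 (2015)
19. Romano, J.P., Wolf, M.: Finite sample nonparametric inference and large sample efficiency. Ann. Stat. **28**, 756–778 (2000)
20. Stein, C.: A two-sample test for a linear hypothesis whose power is independent of the variance. Ann. Math. Stat. **16**, 243–258 (1945)
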